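\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restatemain}{Theorem~\ref{thm:main}}
\newtheorem*{restatewidth}{Theorem~\ref{thm:width}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\xtok}{\texttt{x}}
\newcommand{\eol}{\texttt{eol}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\softmax}{softmax}

\title{Planning and Aborting with One Attention Head:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner has to choose its next step and notice when its last step was illegal.
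\citet{feng} proved that a one-layer Transformer can do both on any directed acyclic
graph with $n$ nodes. Their proof combines two attention heads with $2n$ ReLU units.
We prove the same theorem with one head and no ReLU units. The head reads the previous
node after a non-edge, and it reads the target when the path can be continued.
Correctness reduces to comparing two integers in each of two cases. We also give a
short proof, using only linear algebra, of their lower bound on the width of
feed-forward detectors. It yields $\Omega(n/\log n)$ in place of
$\Omega(n/\log^2 n)$, and this order is optimal.
\end{abstract}

\section{Introduction}

Path-finding in a fixed graph is a convenient model of planning by next-token
prediction \citep{alpine}. Given a source and a target, the model writes a path one
node at a time. \citet{feng} add an abort token \xtok, which the model should write
whenever its last step was not an edge.

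Their main theorem (Theorem~2 of their paper) says that a single Transformer layer of
linear size can both plan and abort. The proof builds a separate circuit for each
task. One head fetches the target's reachability row. A second head, steered by a
quadratic position code, fetches the previous node's adjacency row. A feed-forward
network (FFN) then spends $n$ units on planning and $n$ units on testing the edge.
Finally, the softmax error of each head is followed through its group of units. This
suggests a question:

\emph{Can the choice of where to attend already be the decision to abort?}

It can, and the proof becomes much shorter. We let one head prefer the previous
position to the target position, and we penalise every in-neighbour of the current
node. A valid last step makes the previous node pay the penalty, so the head moves to
the target. The abort logit only records that the head is not at the target.

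Section~\ref{sec:bilinear} explains why no ReLU is needed, and
Section~\ref{sec:construction} presents the construction. Section~\ref{sec:width}
turns to the width lower bound. Appendix~\ref{app:theory} contains complete proofs,
none of which relies on a result from the papers cited.

Our main contribution is a proof of the construction theorem, at full strength, that
dispenses with the second head, the FFN, the quadratic position code and the
propagation of errors through ReLUs. The second contribution is a proof of the lower
bound that dispenses with VC dimension and determines the optimal width up to a
constant factor.

\section{Related Work}

The closest work is \citet{feng}, whose proofs are the only ones we know of for these
two theorems. Like them, we take from ALPINE \citep{alpine} the rule of scoring a next
node by adjacency plus reachability. They also report a trained head that attends more
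to the previous node after an invalid step than after a valid one. Our head has this
behaviour in an extreme form. Their experiments locate the trained abort signal in the
FFN, however, and we make no claim about what training finds.

Using a head as a conditional is a known idea. Tracr \citep{tracr} compiles the
selection predicates of RASP \citep{rasp} into query--key matrices over one-hot codes,
with a start token as the default. \citet{guo} and \citet{barbero} study heads that
read the previous token on a trigger and otherwise rest on an attention sink. In our
construction the default is the target, so the default branch does the planning. The
target is an ordinary node and is subject to the same edge test as the previous node.
Acyclicity is what makes this harmless.

For the lower bound, counting activation patterns first and output signs second is the
method of \citet{bmm} and \citet{bhlm}, who use Warren's bound on sign patterns of
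polynomials. Their growth-function bounds already imply the order $n/\log n$, and
\citet{spiky} make a similar count for a related class of matrices. Our point is that
linear algebra suffices. With the activation pattern fixed, the output weights can be
absorbed into the hidden weights, as in \citet{pilanci}. What remains is a weak form of
the Schl\"afli--Cover count \citep{cover}, which we prove directly.

The matching upper bound rests on the known decomposition of a Boolean matrix into
$O(n/\log n)$ equality, or ``blocky'', matrices \citep{pr,ay}. We include a proof by
small random blocks, in the spirit of \citet{ea}.

\section{Model and Task}

\subsection{Transformer Architecture}

The architecture is that of \citet{feng}, which has no layer normalisation. Vectors are
rows, $e_j$ is a one-hot vector, and $\oplus$ is concatenation. For tokens
$\tau_1,\dots,\tau_N$, row $m$ of $H_0\in\R^{N\times d}$ is the sum of an embedding of
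$\tau_m$ and an embedding of $m$. Each of the $H$ heads has matrices
$W_Q,W_K,W_V\in\R^{d\times d_k}$, with $d_k=d/H$, and returns
\[
\softmax\!\Big((H_0W_Q)(H_0W_K)^\top/\sqrt{d_k}\Big)H_0W_V
\]
under a causal mask. If $C$ is the concatenation of the heads' outputs, the layer
computes
\[
\tilde H=H_0+CW^A,\qquad H_1=\tilde H+\ReLU(\tilde HW_1+b_1)W_2+b_2 .
\]
The number $r$ of columns of $W_1$ is the feed-forward width. The next token is drawn
from the softmax of the last row of $H_1W^U$.

\subsection{Path-Planning Task}

Let $G=(V,E)$ be a directed acyclic graph (DAG) on $n$ nodes. Write
$v\rightsquigarrow t$ if some path, possibly of length zero, leads from $v$ to $t$.
The adjacency and reachability matrices are
\[
A(u,v)=\ind[(u,v)\in E],\qquad R(t,v)=\ind[v\rightsquigarrow t].
\]
There are $M=n+2$ tokens: the nodes, \xtok, and an end-of-line token \eol.

We call a node sequence ``$s\ t\ u_0\ u_1\dots u_k$'' \emph{admissible} if
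$s\rightsquigarrow t$, $u_0=s$, $k\ge1$, $u_k\ne t$, and $u_0,\dots,u_{k-1}$ is a path
in $G$. A path in a DAG repeats no node, so the length $N=k+3$ is at most $L:=n+3$.
The target $t$ is at position $2$, the previous node $p=u_{k-1}$ is at position
$N-1\ge3$, and the current node $i=u_k$ is at position $N$.

\section{Theory of Invalid-Transition Detection}

\subsection{Attention Scores Are Not Additive}
\label{sec:bilinear}

\citet[Proposition~1]{feng} observe that thresholding $f(p)+g(i)$ cannot recognise the
edges of a general graph. They obtain the necessary interaction between $p$ and $i$
from ReLU units. But $A(p,i)=e_iA^\top e_p^\top$ is bilinear in the two one-hot
vectors, and so is an attention score. The edge test can therefore be placed in the
query--key product.

\subsection{A Single Head That Plans or Aborts}
\label{sec:construction}

The following statement contains Theorem~2 of \citet{feng}, which asks for two heads,
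embedding size $O(n)$ and feed-forward width $O(n)$.

\begin{theorem}
\label{thm:main}
Let $G$ be a DAG on $n$ nodes, and let $\varepsilon>0$, $H\in\{1,2\}$ and $r\ge0$.
Some one-layer Transformer with $H$ heads, embedding size $4n+6$ and feed-forward width
$r$ behaves as follows on every admissible input.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item If $(p,i)\notin E$, it outputs \xtok\ with probability at least $1-\varepsilon$.
\item If $(p,i)\in E$ and some out-neighbour of $i$ reaches $t$, it outputs such an
out-neighbour with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

Up to scaling, the construction consists of two formulas. The head gives position $m$
the score
\begin{equation}
\sigma(m)=2\cdot\ind[m=N-1]+\ind[m=2]-2A(\tau_m,i),
\label{eq:score}
\end{equation}
and attending to position $m$ produces the logits
\begin{equation}
\zeta_m(v)=A(i,v)+R(\tau_m,v)\quad(v\in V),\qquad
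\zeta_m(\xtok)=3\cdot\ind[m\ne2],\qquad \zeta_m(\eol)=0 .
\label{eq:logits}
\end{equation}
In case (ii) the node $i$ reaches $t$, so acyclicity forbids the edge $t\to i$ and the
target pays no penalty. The two cases are therefore as follows.
\begin{center}
\begin{tabular}{lcccl}
\toprule
case & $\sigma(N-1)$ & $\sigma(2)$ & other scores & largest logit at the winning position\\
\midrule
(i) & $\mathbf{2}$ & $\le1$ & $\le0$ & \xtok\\
(ii) & $0$ & $\mathbf{1}$ & $\le0$ & the nodes $v$ with $A(i,v)=R(t,v)=1$\\
\bottomrule
\end{tabular}
\end{center}
Appendix~\ref{app:main} writes down the weights and the two scaling constants.
Positions are encoded one-hot, which costs only $n+3$ coordinates.

\begin{remark}[Dead ends and the first step]
\label{rem:boundary}
Neither the original theorem nor Theorem~\ref{thm:main} constrains the output at the
first step or after a valid step into a dead end. The appendix of \citet{feng} shows
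in addition that aborting can be avoided in both situations. The head
\eqref{eq:score} may abort after a valid step into an out-neighbour of $t$. A small
change, given after the proof in Appendix~\ref{app:main}, provides both additional
properties, still with one head and no FFN.
\end{remark}

\subsection{How Wide Must a Feed-Forward Detector Be?}
\label{sec:width}

Theorem~3 of \citet{feng} concerns an FFN that has to test the edge by itself, from the
input $e_p\oplus e_i\oplus e_t$. It thus does not apply to the construction above. The
contribution of such an FFN to the abort logit is a function of the form
\begin{equation}
z(p,i,t)=\beta+\sum_{h=1}^r w_h\ReLU\big(a_h(p)+b_h(i)+c_h(t)\big),
\label{eq:ffn}
\end{equation}
where $\beta,w_h\in\R$ and $a_h,b_h,c_h:V\to\R$ are arbitrary, and $c_h$ includes the
bias. We say that the FFN \emph{detects} $G$ if, for all $p,i,t\in V$, we have
$z(p,i,t)>0$ exactly when $(p,i)\notin E$. Let $r^*(n)$ be the least width at which
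every DAG on $n$ nodes can be detected. \citet{feng} place $r^*(n)$ between
$\Omega(n/\log^2n)$ and $n$.

\begin{theorem}
\label{thm:width}
For $n\ge2$,
\[
\frac{n-1}{8\log_2(2n^2)}\;\le\;r^*(n)\;\le\;(12+o(1))\frac{n}{\log_2n}.
\]
\end{theorem}

For the lower bound, fix $t$. The input of each unit, as a function of $(p,i)$, lies in
a linear space of dimension $O(n)$. Once we know where each unit is active, the output
lies in a linear space of dimension $O(rn)$. Small spaces have few sign patterns, so
only $n^{O(rn)}$ graphs can be detected, out of at least $2^{\binom n2}$ DAGs.
Appendix~\ref{app:width} proves both bounds.

\section{Conclusion}

One attention head can both plan and detect invalid transitions in a DAG, because the
position it selects already tells the two cases of the theorem apart. This gives a
short proof of the construction theorem of \citet{feng}. It also shows that the need
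for a wide FFN depends on where the edge is tested. The test takes $\Theta(n/\log n)$
ReLU units in the worst case when it is left to the FFN, and none when it is done in
the attention scores.

\subsection*{AI use statement}

This paper, including its proofs, was written by an AI system. The proofs have not been
machine-checked.

\appendix
\section{Theoretical Analysis}
\label{app:theory}

\subsection{Construction and Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{restatemain}
Let $G$ be a DAG on $n$ nodes, and let $\varepsilon>0$, $H\in\{1,2\}$ and $r\ge0$.
Some one-layer Transformer with $H$ heads, embedding size $4n+6$ and feed-forward width
$r$ outputs, on every admissible input and with probability at least $1-\varepsilon$,
(i)~\xtok\ if $(p,i)\notin E$, and (ii)~an out-neighbour of $i$ that reaches $t$ if
$(p,i)\in E$ and there is one.
\end{restatemain}

\begin{proof}
We may assume $\varepsilon<1$. Put $\lambda=\ln(8L)$ and $c=2\ln(M/\varepsilon)$.

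\medskip\noindent\textbf{Weights.}
Let $y_m=e_{\tau_m}\oplus e_m\in\R^n\oplus\R^L$. Take $d=2(n+L)=4n+6$, and let row $m$
of $H_0$ be $y_m\oplus0$. Set the FFN, and the second head if there is one, to zero.
Define $P\in\R^{L\times L}$ and a column $q\in\R^{L\times 1}$ by
\[
P(\nu,m)=2\cdot\ind[m=\nu-1]+\ind[m=2],\qquad q(m)=\ind[m\ne2].
\]
Let $W_K$ and $W_V$ both map $y\oplus0$ to $y$, and let $W_Q$ map
$e_v\oplus e_\nu\oplus0$ to $\lambda\sqrt{d_k}\,\big((-2e_vA^\top)\oplus e_\nu P\big)$.
For $H=1$, pad these three outputs with zeros. Let $W^A$ map $y\oplus0$ to $0\oplus y$.
Finally, with row blocks of sizes $n,L,n,L$ and column blocks $V,\xtok,\eol$, let
\[
W^U=c\begin{pmatrix}A&0&0\\0&0&0\\R&0&0\\0&3q&0\end{pmatrix}.
\]
The last position then gives position $m$ the attention score $\lambda\sigma(m)$, with
$\sigma$ as in \eqref{eq:score}. If $\alpha=\softmax(\lambda\sigma)$, the last row of
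$H_1$ is $\sum_m\alpha_m(y_N\oplus y_m)$. Hence the logits are exactly
$c\sum_m\alpha_m\zeta_m$, with $\zeta_m$ as in \eqref{eq:logits}.

\medskip\noindent\textbf{The two cases.}
We find a position $m^*$ such that $\sigma(m^*)$ exceeds every other score by at least
$1$, and such that in $\zeta_{m^*}$ every correct token exceeds every incorrect token
by at least $1$.

In case (i), take $m^*=N-1$. Since $A(p,i)=0$, its score is $2$, and all other scores
are at most $1$. Since $m^*\ne2$, we have $\zeta_{m^*}(\xtok)=3$, and all other entries
are at most $2$.

In case (ii), take $m^*=2$. Here $i\rightsquigarrow t$, so an edge $t\to i$ would close
a cycle. Thus $A(t,i)=0$ and $\sigma(2)=1$. Since $A(p,i)=1$, all other scores are at
most $0$. The entry $\zeta_2(v)=A(i,v)+R(t,v)$ equals $2$ for the correct nodes $v$,
and all other entries of $\zeta_2$ are at most $1$.

\medskip\noindent\textbf{Finite attention scores.}
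The score gap gives $1-\alpha_{m^*}\le Le^{-\lambda}=1/8$. Every $\zeta_m$ has entries
in $[0,3]$, so a correct logit exceeds an incorrect one by at least
$c\,(7/8-3/8)=c/2$. The incorrect tokens therefore have total probability at most
$Me^{-c/2}=\varepsilon$.
\end{proof}

\paragraph{Boundary cases.}
This paragraph justifies Remark~\ref{rem:boundary} and is not needed for the theorem.
We give the head a third choice, the current position. Put $\bar m=m$ for $m\ne2$ and
$\bar2=L$, and replace the score and the abort entry by
\[
\sigma(m)=3\cdot\ind[m=N-1]+2\cdot\ind[m=2]+\ind[m=N]-3A(\tau_m,i),\qquad
\zeta_m(\xtok)=4(N-\bar m)-1 .
\]
Only $W_Q$ and the \xtok\ column of $W^U$ change. In each case below, the selected
position leads by at least $1$.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item After a non-edge, position $N-1$ is selected with score $3$, and
$\zeta_{N-1}(\xtok)=3$ as before.
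\item After an edge, $\sigma(N)=1$ because $A(i,i)=0$, while $\sigma(2)=2-3A(t,i)$ and
all other scores are at most $0$. So position $2$ or $N$ is selected. At either one the
abort entry is at most $-1$ and all other entries are nonnegative. In case (ii)
position $2$ is selected, as before.
\item On the input ``$s\ t\ s$'' with $s\ne t$ and $s\rightsquigarrow t$, we have $N=3$
and $A(t,s)=0$. Position $2$ is selected with score $5$, and its largest entries are
the out-neighbours of $s$ that reach $t$.
\end{itemize}
Two entries of any $\zeta_m$ now differ by at most $4L$. With $\lambda=\ln(10L^2)$, the
weight off the selected position is $\delta\le1/(10L)$. The logit gap is then at least
$c(1-\delta-4L\delta)\ge c/2$, and the error probability is again at most
$\varepsilon$. The conclusions about aborting use only that the matrix $R$ in $W^U$ has
entries in $\{0,1\}$, so they also hold if $R$ is replaced by observed reachability.

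\subsection{Bounds on FFN Width}
\label{app:width}

The \emph{positive set} of a function $y:X\to\R$ is $\{j\in X:y(j)>0\}$.

\begin{lemma}
\label{lem:count}
Let $X$ be a finite nonempty set. The members of a linear subspace $Y\subseteq\R^X$
have at most $(2|X|)^{\dim Y}$ distinct positive sets.
\end{lemma}

\begin{proof}
Let $S$ be one of these sets. By scaling, some $y\in Y$ satisfies $y(j)\ge1$ for
$j\in S$ and $y(j)\le0$ for $j\notin S$. Choose such a $y$ for which the set
$J\subseteq X$ of tight inequalities is largest. No nonzero $y'\in Y$ vanishes on $J$,
since otherwise we could move from $y$ along $y'$ or $-y'$ until one more inequality
became tight. So restriction to $J$ is injective on $Y$, and hence so is restriction to
some $\dim Y$ elements of $J$. The pairs $(j,y(j))\in X\times\{0,1\}$ for these
elements determine $y$, and thus $S$.
\end{proof}

\begin{restatewidth}
For $n\ge2$, we have
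$(n-1)/(8\log_2(2n^2))\le r^*(n)\le(12+o(1))\,n/\log_2n$.
\end{restatewidth}

\begin{proof}
\textbf{Lower bound.}
Let $r=r^*(n)$. A constant cannot detect a DAG that has an edge, so $r\ge1$. Let $Y$ be
the space of functions $a(p)+b(i)$ on $V\times V$, which has dimension $2n-1$. Fix $t$
in \eqref{eq:ffn}. The input of unit $h$ is then some $y_h\in Y$, with positive set
$S_h$, and
\[
z=\beta+\sum_{h=1}^r\ind_{S_h}\cdot(w_hy_h)\ \in\ \R\ind+\sum_{h=1}^r\ind_{S_h}\cdot Y .
\]
By Lemma~\ref{lem:count}, there are at most $(2n^2)^{(2n-1)r}$ choices of
$(S_1,\dots,S_r)$. For each choice, the space on the right has dimension at most
$(2n-1)r+1$. Applying the lemma again, $z$ has at most
$(2n^2)^{2(2n-1)r+1}\le(2n^2)^{4nr}$ possible positive sets in all.

The positive set determines the detected graph. (This is also true under the opposite
sign convention.) Every set of forward edges in a fixed ordering of $V$ is a DAG.
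Hence $2^{n(n-1)/2}\le(2n^2)^{4nr}$, which is the lower bound.

\medskip\noindent\textbf{Matching upper bound.}
Fix $G$ with $n$ large, and let $\ell=\lfloor\frac12\log_2n\rfloor$ and
$g=\lceil n/\ell\rceil$. Partition $V$ into sets $V_1,\dots,V_g$ of size at most
$\ell$. For $1\le h\le2g$ and $1\le j\le g$, choose $T_{h,j}\subseteq V_j$ uniformly
and independently.

Each node $p$ goes through $j=1,\dots,g$ and assigns to $j$ the least index $h$, not
yet used by $p$, for which $T_{h,j}$ is the set of out-neighbours of $p$ in $V_j$. At
least $g$ indices are unused at step $j$, and the earlier steps are independent of the
sets $T_{h,j}$. So the step fails with probability at most
$(1-2^{-\ell})^g\le e^{-g/\sqrt n}$. As $ng\,e^{-g/\sqrt n}<1$ for large $n$, we can fix
the sets so that no step fails for any $p$.

Let $\phi_h(p)=j$ if $p$ assigned $h$ to $j$, and $\phi_h(p)=0$ if $p$ did not use $h$.
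For $i\in V_j$, let $\psi_h(i)=j$ if $i\in T_{h,j}$, and $\psi_h(i)=-1$ otherwise. For
$i\in V_j$, the equality $\phi_h(p)=\psi_h(i)$ holds exactly when $p$ assigned $h$ to
$j$ and $(p,i)\in E$. Therefore
\[
A(p,i)=\sum_{h=1}^{2g}\ind[\phi_h(p)-\psi_h(i)=0].
\]
Every integer $x$ satisfies $\ind[x=0]=\ReLU(x+1)-2\ReLU(x)+\ReLU(x-1)$. Thus
$z=1-2A(p,i)$ has the form \eqref{eq:ffn} with $6g=(12+o(1))\,n/\log_2n$ units, and it
detects $G$.
\end{proof}

\end{document}
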